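# Majorization-minimization is exactly optimal: Oracle complexity under high-order majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabgani and Ahookhosh showed that the functions with a first-order majorant of power $p>1$ are the $p$-paraconcave ones, and proposed a high-order forward-backward algorithm (HiFBA) together with a boosted variant. This paper determines whether boosting, or any other device, can improve on plain majorization-minimization in the worst case. On the composite class it cannot save a single oracle call: HiFBA is exactly minimax optimal for every $p>1$, every admissible step-size, and every accuracy. This holds against randomized methods that make many queries in parallel and use any local oracle. Without a regularizer, the complexity of finding an $\varepsilon$-stationary point of a smooth function satisfying the classical descent lemma is exactly $\lceil 2L\Delta/\varepsilon^2\rceil$, the textbook bound for gradient descent. If nonsmooth paraconcave functions are admitted, the textbook rates under Kurdyka-Łojasiewicz inequalities are exactly optimal as well. For unregularized problems with $p\in(1,2)$ the answer changes: a randomized boosted method strictly beats HiFBA, but no method gains more than a constant factor, which tends to one as $p\to2$.

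**Keywords** Nonconvex optimization · Majorization-minimization · Paraconcavity · Exact oracle complexity · Forward-backward splitting · Kurdyka-Łojasiewicz inequality

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{1.1}$$

in which $g$ is a known proper lower semicontinuous (lsc) function and $f$ is accessed through an oracle. Neither function needs to be convex. The only quantitative information about $f$ is the *high-order descent lemma*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac Lp\|y-x\|^p,\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$

Kabgani and Ahookhosh [10] identified the functions with such a majorant as the $p$-*paraconcave* functions. The class contains all concave functions and all functions with a $(p-1)$-Hölder gradient. After a change of splitting, it also covers difference-of-convex and relatively smooth problems. Minimizing the majorant gives their *high-order forward-backward algorithm* (HiFBA), whose exact form is

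$$x^{k+1}\in T(x^k),\qquad T(x):=\operatorname*{arg\,min}_{y\in\mathbb R^n}\Big\{\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\|y-x\|^p\Big\}.\tag{1.3}$$

This *majorization-minimization* (MM) scheme is greedy and has no memory, so it is natural to try to accelerate it. The Boosted HiFBA of [10], like the earlier methods of [3,16], adds a line search along an extra direction and performs well in experiments. The analysis in [10] does not say whether such a step improves the worst case, or how far (1.3) is from the best possible method.

For smooth convex minimization, the corresponding question has an exact answer: the method of Kim and Fessler [12] matches the lower bound of Drori [8]. Park and Ryu [13] obtained an exact answer for fixed-point problems. The known nonconvex results are of two other kinds.

The first kind concerns a *given* method. It includes complexity estimates for Hölder gradients [7,18], examples of slow convergence [6], and tight worst-case analyses of gradient descent and of the difference-of-convex algorithm (DCA) [1,2,9,15]. Such results do not exclude better methods.

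The second kind concerns *all* methods, but only up to constant or logarithmic factors. Carmon, Duchi, Hinder and Sidford [5] proved that order $L\Delta/\varepsilon^2$ queries are needed when the gradient is $L$-Lipschitz and the initial gap is $\Delta$. The same order is attained for smooth-minus-convex functions [11]. Recent work treats fixed dimensions [21,22] and univariate Hölder classes [20]. The optimal order under the Polyak-Łojasiewicz inequality was found in [19].

These lower bounds leave room for a boosted method that is faster by a very large factor. To our knowledge, no method has been shown to be exactly optimal for finding stationary points in a nonconvex class.

### 1.1 Contribution

Let $\Delta$ bound the initial gap and let $q:=p/(p-1)$. Our results are the following.

**(i) Exact optimality of HiFBA for every $p>1$.** The number of oracle rounds needed to reach a forward-backward residual of at most $\varepsilon$ is exactly
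$$\Big\lceil\frac{p\gamma\,\Delta}{(1-\gamma L)\,\varepsilon^p}\Big\rceil,$$
where $L=0$ if $p>2$. HiFBA attains this number. It is also exactly optimal for convex $g$ when $p\ge2$ (Theorem 9). The lower bounds allow randomization, parallel queries, any local oracle for $f$, and full knowledge of $g$.

**(ii) Exact optimality of gradient descent.** For $g=0$ and $p=2$, exactly $\lceil2L\Delta/\varepsilon^2\rceil$ rounds are needed to reach $\|\nabla f\|\le\varepsilon$, even for $\mathcal C^\infty$ functions (Theorem 11). On nonsmooth paraconcave functions satisfying a Kurdyka-Łojasiewicz (KL) inequality, the usual one-step recursion for the function values is the optimal convergence curve. For example, the rate $(1-\mu/L)^k$ cannot be improved at any $k$ (Theorem 12).

**(iii) The threshold for boosting.** For $g=0$ and $p\in(1,2)$, we give a randomized boosted method whose worst case is strictly better than that of HiFBA (Theorem 15). Its gain, and that of any other method, is at most a factor $1/c_p$, where $c_p\to1$ as $p\to2$ (Theorem 11). Thus, without a regularizer, MM is exactly optimal if and only if $p=2$.

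The hard instances reveal one hidden direction per query, following [5,17]. The new ingredient is a chain that loses nothing when it passes from one direction to the next. It is a minimum of wells, and each well is replaced by the next as soon as an algorithm starts to descend it. The resulting concave kinks are admissible because (1.2) is one-sided.

### 1.2 Organization

Section 2 fixes the oracle model and records the guarantee of HiFBA. Section 3 collects three tools. Section 4 treats composite problems, and Section 5 treats unregularized problems and KL rates. Section 6 presents the boosted method, and Section 7 concludes. Two technical proofs are given in Appendix A.

## 2 Preliminaries and notation

The norm $\|\cdot\|$ is Euclidean, $t_+:=\max\{t,0\}$, and $e_i$ is the $i$th unit vector. We write $\iota_D$ for the indicator of a set $D$ and $\partial f$ for the limiting subdifferential.

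**Definition 1 (High-order majorant)** [10, Definition 8]. For $p>1$ and $L\ge0$, the class $\mathcal M^p_L$ consists of the continuous functions $f:\mathbb R^n\to\mathbb R$ that satisfy (1.2) with every $\zeta\in\partial f(x)$ in place of $\nabla f(x)$.

**Fact 2 (Concave functions)** [10, Theorem 12]. Every concave function belongs to $\mathcal M^p_L$. If $p>2$, every member of $\mathcal M^p_L$ is concave.

Accordingly, **we set $L=0$ whenever $p>2$**. Step-sizes satisfy $\gamma>0$ and $\gamma L\le1$. The *residual* is $\operatorname{res}(x):=\operatorname{dist}(x,T(x))$ for $x\in\operatorname{dom}g$, and $+\infty$ otherwise.

**Definition 3 (Algorithms).** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. An algorithm with $N$ *rounds* and *batch size* $B$ queries $B$ points of $\mathbb R^n$ in each round. It chooses them using a random seed and the answers from earlier rounds. It knows $g$ and all parameters of the problem class. Oracles and algorithms are assumed measurable.

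Subproblems involving $g$ are free in this model. Hence it contains HiFBA and Boosted HiFBA, as well as momentum, quasi-Newton and tensor methods.

**Definition 4 (Problem classes and minimax error).** Fix $\Delta>0$. In each class below, $f\in\mathcal M_L^p\cap\mathcal C^1$, $\varphi(0)-\inf\varphi\le\Delta$, and the dimension is arbitrary.

- **(a)** In $\mathcal P_{\rm gen}$, $g$ is proper, lsc and bounded below, and $\gamma L<1$. The error of $x$ is $\operatorname{res}(x)$.
- **(b)** In $\mathcal P_{\rm cvx}$, $g$ is proper, lsc, bounded below and convex. The error of $x$ is $\operatorname{res}(x)$.
- **(c)** In $\mathcal P_0$, $g=0$, $p\le2$ and $L>0$. The error of $x$ is $\|\nabla f(x)\|$.

An accuracy $\varepsilon$ is *attainable in $N$ rounds* if there are $B$ and $\eta>0$ with the following property. In every dimension, some algorithm with $N$ rounds and batch size $B$ queries, on each instance, a point of error at most $\varepsilon$ with probability at least $\eta$. The infimum of the attainable accuracies is denoted by $\mathcal E_N(\mathcal P)$.

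The guarantee of HiFBA follows from the standard sufficient-decrease argument. Put
$$\sigma_{\rm gen}:=\frac1{p\gamma}-\frac Lp,\qquad\sigma_{\rm cvx}:=\frac1\gamma-\frac Lp.$$

**Proposition 5 (Guarantee of HiFBA).** Let $x^0=0$ and let $x^k$ be generated by (1.3). On $\mathcal P_{\rm gen}$ and $\mathcal P_{\rm cvx}$, with the corresponding $\sigma$,
$$\min_{0\le k<N}\operatorname{res}(x^k)^p\le\frac\Delta{\sigma N}.$$
On $\mathcal P_0$, with $\gamma=1/L$,
$$\min_{0\le k<N}\|\nabla f(x^k)\|^q\le\frac{qL^{q-1}\Delta}N.\tag{2.1}$$

*Proof.* Let $y\in T(x)$. Comparing $y$ with $x$ in (1.3) gives
$$\langle\nabla f(x),y-x\rangle+g(y)\le g(x)-\frac1{p\gamma}\|y-x\|^p.$$
If $g$ is convex, the optimality condition and the subgradient inequality at $y$ improve $1/(p\gamma)$ to $1/\gamma$. Adding (1.2) yields $\varphi(y)\le\varphi(x)-\sigma\|y-x\|^p$. For $g=0$ and $\gamma=1/L$, the decrease term equals $\|\nabla f(x)\|^q/(qL^{q-1})$. Summing over $N$ steps proves the claims. ∎

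## 3 Tools for lower bounds

Our instances are minima of finitely many smooth functions, called *pieces*. The first tool smooths a minimum without increasing $L$. For $\nu>0$, let
$$S_\nu(t_1,\dots,t_K):=\mathbb E\min_k\,(t_k+Z_k),$$
where the $Z_k$ are independent and have a common even $\mathcal C^\infty$ density supported in $[-\nu/2,\nu/2]$. A piece $h_k$ is *relevant* at $x$ if $h_k(x)\le\min_lh_l(x)+\nu$.

**Lemma 6 (Smooth minimum).** Let $h_1,\dots,h_K\in\mathcal M_L^p\cap\mathcal C^1$ and $f:=S_\nu(h_1,\dots,h_K)$. Then:

- **(a)** $f\in\mathcal M_L^p$, $f$ is as smooth as the pieces, and $|f-\min_kh_k|\le\nu/2$.
- **(b)** $\nabla f(x)$ is a convex combination of the gradients of the pieces relevant at $x$.
- **(c)** Deleting pieces that are irrelevant at $x$ does not change $f$ near $x$. If only $h_k$ is relevant, then $f=h_k$ near $x$.

*Proof.* The function $S_\nu$ is a mollification of the minimum. It is therefore smooth and concave, and its partial derivatives $\pi_k$ are nonnegative and sum to one. Concavity gives
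$$f(y)\le f(x)+\sum_k\pi_k\big(h_k(y)-h_k(x)\big).$$
Applying (1.2) to each piece shows $f\in\mathcal M^p_L$. The other statements hold because $|Z_k|\le\nu/2$ and $\mathbb EZ_k=0$. In particular, an irrelevant piece never attains the perturbed minimum near $x$. ∎

The second tool is the usual hiding argument [5,17], stated in the form we need.

**Lemma 7 (Hidden directions).** Let $u_1,\dots,u_N$ be random orthonormal vectors such that
$$\mathbb E\big[\langle u_j,y\rangle^2\mid u_1,\dots,u_{i-1}\big]\le\|y\|^2/d,\qquad\forall j\ge i,\ \forall y\in\mathbb R^n.\tag{3.1}$$
Fix $\delta_0>0$ and a map $\rho:\mathbb R^n\to\mathbb R^n$ with $\|\rho\|\le R_0$. Call $x$ *$i$-blind* if $|\langle u_j,\rho(x)\rangle|\le\delta_0$ for all $j\ge i$.

Suppose that $F$ is determined by $u_1,\dots,u_N$, that $F_i$ is determined by $u_1,\dots,u_i$, and that $F=F_i$ near every $i$-blind point. Run any algorithm on $F$. With probability at least $1-N^2BR_0^2/(d\delta_0^2)$, all queries of round $i$ are $i$-blind, for every $i\le N$.

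*Proof.* Consider the auxiliary run in which round $i$ is answered using $F_i$. Its queries in round $i$ depend only on the seed and on $u_1,\dots,u_{i-1}$. By (3.1), Markov's inequality and a union bound, all its queries are blind with the stated probability. On that event, locality and induction on $i$ show that the true run coincides with the auxiliary run. ∎

Condition (3.1) holds for a uniformly random orthonormal $N$-tuple in $\mathbb R^{N+d}$. It also holds in $(\mathbb R^d)^N$ when the $u_j$ are independent and $u_j$ is a uniformly random coordinate vector of block $j$.

Smoothing a concave kink can create stationary points. The third tool prevents an algorithm from finding them. Random perturbations were used to break ties in convex lower bounds in [4]. Here the perturbation must remain unpredictable even after both pieces of a kink have been observed.

**Lemma 8 (Avoiding ties).** Let $p\le2$ and $\theta>0$. There are random $\mathcal C^\infty$ functions $\omega_1,\dots,\omega_K\in\mathcal M^p_{4\theta}$, with $|\omega_k|\le\theta$ and $\|\nabla\omega_k\|\le\theta$, that have the following property. For any fixed continuous $h_1,\dots,h_K$ and any algorithm run on $\min_k(h_k+\omega_k)$, almost surely a single index attains the minimum at each query.

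*Proof.* See Appendix A. ∎

If an oracle and an algorithm are defined only for smooth functions, we let the oracle return a fixed symbol at points near which the function is not smooth, and extend the algorithm arbitrarily. The extended oracle is still local.

## 4 Exact optimality of HiFBA

We now show that the composite bounds in Proposition 5 cannot be improved.

**Theorem 9 (Exact complexity of composite problems).** For every $N\ge1$:

- **(a)** $\mathcal E_N(\mathcal P_{\rm gen})^p=\Delta/(\sigma_{\rm gen}N)$ for every $p>1$.
- **(b)** $\mathcal E_N(\mathcal P_{\rm cvx})^p=\Delta/(\sigma_{\rm cvx}N)$ for every $p\ge2$.

In both cases, the least number of rounds in which $\varepsilon$ is attainable is $\lceil\Delta/(\sigma\varepsilon^p)\rceil$, and HiFBA achieves it with one query per round.

*Proof.* Only the lower bounds remain to be proved. Replacing $(f,g)$ by $(r^pf(\cdot/r),r^pg(\cdot/r))$ preserves $L$, multiplies residuals by $r$, and multiplies the gap by $r^p$. It therefore suffices to build, for each small $\delta>0$, a random instance with gap at most $N\sigma+O(N\delta)$ on which all queries have residual at least $1-4\delta$, with probability arbitrarily close to one. Averaging then gives a fixed hard instance for each algorithm.

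*Step 1: the instance.* Work in $(\mathbb R^d)^N$. Let
$$C:=\Big\{y\in\mathbb R^d_+\ \Big|\ \sum_iy_i\le1\Big\}^N,$$
and let $V$ be the vertex set of $C$. Draw independent random coordinate vectors $u_j$, one in each block, and write $z_j:=\langle u_j,x\rangle$. Put $c:=1/\gamma$ and
$$g(x):=c\langle\mathbf 1,x\rangle+\iota_D(x),\qquad w(t):=-at+\frac Lpt_+^p,$$
with the following choices.

| Case | $D$ | $a$ | $\bar w(t)$ | $w(1)$ |
|---|---|---|---|---|
| (a) | $V$ | $\frac1{p\gamma}+\delta$ | $w(1)\,t$ | $-\sigma_{\rm gen}-\delta$ |
| (b) | $C$ | $\frac1\gamma$ | $w(t)$ | $-\sigma_{\rm cvx}$ |

In both cases $w\le0$ on $[0,1]$, and $\bar w(z_j)=w(z_j)\ge w(1)$ for $x\in D$. For $1\le k\le N$, define
$$h_k(x):=\sum_{j<k}\big[\bar w(z_j)-cz_j-\delta(z_j-\delta)\big]+w(z_k)-cz_k.$$
Each $h_k$ belongs to $\mathcal M_L^p$. Indeed, it is affine if $p>2$. In case (a) with $p\le2$, it is nonlinear in one coordinate only, and $w'$ is $(p-1)$-Hölder with constant $L$. In case (b) with $p=2$, it is separable and has an $L$-Lipschitz gradient.

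There is a constant $K$, independent of $d$ and of the $u_j$, such that $h_k\ge-K(1+\operatorname{dist}(\cdot,C))$ for all $k$. Add the concave piece $h_0:=1-(2K+2)\operatorname{dist}(\cdot,C)^2$ and set
$$f:=S_\nu(h_0,\dots,h_N),\qquad\nu:=\delta^2/4.$$
By Lemma 6, $f\in\mathcal M^p_L\cap\mathcal C^1$. The piece $h_0$ is irrelevant on $C$, since $h_1\le0$ there. It is the only relevant piece where $\operatorname{dist}(x,C)\ge1$.

On $D$ we have $g\ge c\sum_jz_j$, so $h_k+g\ge Nw(1)-N\delta$. Since $h_1(0)=0$, the gap is at most $N\sigma+2N\delta+\nu$.

*Step 2: one direction per round.* For $1\le k<N$,
$$h_{k+1}-h_k=\delta^2-\delta z_k+\big[\bar w(z_k)-w(z_k)\big]+w(z_{k+1})-cz_{k+1}.\tag{4.1}$$
By continuity, there is $\delta_0\in(0,\delta]$ such that (4.1) is at least $\delta^2/2>\nu$ whenever $|z_k|,|z_{k+1}|\le\delta_0$.

Let $\rho(x):=x$ if $\operatorname{dist}(x,C)<1$, and $\rho(x):=0$ otherwise. Then $f=S_\nu(h_0,\dots,h_i)$ near every $i$-blind point. Lemma 7 applies with $R_0=\sqrt N+1$. With probability tending to one as $d\to\infty$, every query in $D$ therefore satisfies $z_N\le\delta_0$.

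Fix such a point $x\in D$. By (4.1),
$$h_{k+1}(x)-h_k(x)\le\delta^2-\delta z_k,\qquad1\le k<N.\tag{4.2}$$

*Step 3: the residual in case (a).* Here $z_j\in\{0,1\}$ and $z_N=0$. Let $k-1$ be the last index with $z_{k-1}=1$, and let $k=1$ if there is none. By (4.1), $h_l\ge h_k+\delta^2$ for $l>k$. By (4.2), $h_l\ge h_k+\delta-N\delta^2$ for $1\le l<k$. For small $\delta$, only $h_k$ is relevant, so block $k$ of $\nabla f(x)$ is $-(c+a)u_k$.

If block $k$ of $x$ is zero, replacing it by $u_k$ changes the objective in (1.3) by
$$-(c+a)+c+\frac1{p\gamma}=-\delta<0.$$
Otherwise this block is a coordinate vector other than $u_k$. Replacing it by zero changes the objective by $-c+1/(p\gamma)<0$. Hence $x\notin T(x)$. Distinct points of $V$ are at distance at least one, so $\operatorname{res}(x)\ge1$.

*Step 4: the residual in case (b).* Let $k$ be the smallest relevant index. Then $z_k\le2\delta$. For $k=N$ this follows from Step 2. For $k<N$ it follows from (4.2), since otherwise $h_{k+1}<h_k-\nu$.

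Block $k$ of the gradient of each relevant piece has the form $-bu_k$, with
$$b\ge c-w'(z_k)\ge c+(1-2\delta)/\gamma.$$
By Lemma 6(b), the same is true of $\nabla f(x)$.

Let $y\in T(x)$ and $s:=\|y-x\|$. We may assume $s\le1$. The optimality condition in (1.3) says that $y$ is the projection onto $C$ of
$$x-\tau\big(\nabla f(x)+c\mathbf 1\big),$$
where $\tau=\gamma s^{2-p}\ge\gamma$ if $s>0$, and $\tau=\gamma$ if $s=0$. In block $k$ of this vector, the $u_k$-coordinate is at least $1-2\delta$ and all other coordinates are nonpositive. Hence $\langle u_k,y\rangle\ge1-2\delta$, and $s\ge1-4\delta$. ∎

In particular, no choice of search direction or line search gives Boosted HiFBA a better worst-case oracle complexity than HiFBA on these classes.

## 5 Exact optimality of gradient descent

The preceding instances use $g$ to confine the iterates. We now remove the regularizer. Throughout this section, $p\in(1,2]$ and $L>0$.

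### 5.1 Stationary points

Fix $\xi\in(0,1)$ and define
$$A:=1+\xi,\qquad\tau:=\sqrt{1-\xi},\qquad\beta:=\frac A2-\frac{\xi^2}8,\qquad\alpha:=\frac1p-\frac12,$$
$$l_0:=1+\frac{64\alpha^2}{(1-2\alpha)\xi^4},\qquad a_l:=\Big(1+\frac l{l_0}\Big)^\alpha,\qquad\Lambda:=pA\Big(\frac12+\frac{3l_0\alpha}{1-2\alpha}\Big).$$
Let $\psi(t):=\frac12-t$ for $t\le0$ and $\psi(t):=\frac12(1-t)_+^2$ for $t\ge0$. For $1\le k\le N$ and $s\in\{\pm1\}^k$, define on $\mathbb R^N$
$$h_{k,s}(z):=\psi(s_kz_k)+A\sum_{j<k}\psi\Big(\frac{s_jz_j}{a_{k-1-j}}\Big)-(k-1)\beta,\qquad Q_k:=\min_sh_{k,s}.$$
Since $\psi$ is nonincreasing, $Q_k$ is obtained by replacing each $s_jz_j$ by $|z_j|$.

For $p=2$, all $a_l$ equal one and $\Lambda=A$. For $p<2$, the well of each coordinate widens with its age. This keeps the majorant constant independent of $N$.

**Lemma 10 (Properties of the chain).**

- **(a)** $h_{k,s}\in\mathcal M^p_\Lambda$. This remains true if $\psi$ is mollified.
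- **(b)** If $k<N$ and $|z_k|,|z_{k+1}|\le\xi^2/32$, then $Q_{k+1}(z)\ge Q_k(z)+\xi^2/16$.
- **(c)** If $k<N$ and $\|\nabla h_{k,s}(z)\|\le\tau$ for some $s$, then $Q_{k+1}(z)\le Q_k(z)-\xi^2/8$.
- **(d)** $\|\nabla h_{k,s}(z)\|\le2\sqrt N$ and $\langle\nabla h_{k,s}(z),z\rangle\ge-N/2$.

*Proof.* Assertion (a) is proved in Appendix A. Assertion (d) follows from $|\psi'|\le1$, $t\psi'(t)\ge-1/4$ and $A\le2$.

For the other two, write $l=k-1-j$. Then
$$Q_{k+1}-Q_k=\psi(|z_{k+1}|)+\xi\,\psi(|z_k|)-\beta+A\sum_{j<k}\Big[\psi\Big(\frac{|z_j|}{a_{l+1}}\Big)-\psi\Big(\frac{|z_j|}{a_l}\Big)\Big].\tag{5.1}$$
Every bracket is nonnegative. Under the assumption of (b), the right-hand side is therefore at least $\frac A2(1-\xi^2/32)^2-\beta\ge\xi^2/16$.

For (c), put $t_l:=(1-|z_j|/a_l)_+$ and $b_l:=1-a_l/a_{l+1}$. Since $|\psi'|$ is nonincreasing, the assumption implies
$$(1-|z_k|)_+^2+A^2\sum_l\frac{t_l^2}{a_l^2}\le\tau^2.\tag{5.2}$$
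Moreover, $(1-|z_j|/a_{l+1})_+\le t_l+b_l$. The bracket in (5.1) is thus at most $t_lb_l+b_l^2/2$. Regarding $l$ as a real variable in the integral, we have
$$\sum_la_l^2b_l^2\le\sum_l(a_{l+1}-a_l)^2\le\int_0^\infty\Big(\frac{\mathrm da_l}{\mathrm dl}\Big)^2\mathrm dl=\frac{\alpha^2}{l_0(1-2\alpha)}\le\frac{\xi^4}{64}.$$
By (5.2) and the Cauchy-Schwarz inequality, $A\sum t_lb_l\le\xi^2/8$. Also $\frac A2\sum b_l^2\le\xi^2/8$. Substituting in (5.1) gives
$$Q_{k+1}-Q_k\le\frac12+\frac{\xi(1-\xi)}2-\beta+\frac{\xi^2}4=-\frac{\xi^2}8.\qquad∎$$

Assertion (c) says that every well except the last is hidden beneath the next one wherever its gradient is small.

**Theorem 11 (Complexity without a regularizer).** Let
$$c_p:=\sup_{0<\xi<1}\frac{2\tau^q}{qA\Lambda^{q-1}}>0.$$
Then, for every $N\ge1$,
$$c_p\,\frac{qL^{q-1}\Delta}N\le\mathcal E_N(\mathcal P_0)^q\le\frac{qL^{q-1}\Delta}N,$$
and the lower bound holds for $\mathcal C^\infty$ functions. Moreover, $c_2=1$ and $c_p\to1$ as $p\uparrow2$. In particular, for $p=2$,
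$$\mathcal E_N(\mathcal P_0)=\sqrt{2L\Delta/N},$$
and the least number of rounds in which $\varepsilon$ is attainable is $\lceil2L\Delta/\varepsilon^2\rceil$.

*Proof.* The upper bound is (2.1). For the lower bound, fix $\xi$, a small $\theta<\xi^2/64$, and a large $R$.

*Step 1: the instance.* Let $U=(u_1,\dots,u_N)$ be a uniformly random orthonormal tuple in $\mathbb R^{N+d}$. As in [5], we handle distant queries by a bounded change of variables and a radial term.

Take a concave nondecreasing $\mathcal C^\infty$ function $\varsigma$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Set
$$\rho(x):=R\,\varsigma\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\qquad\lambda(x):=5\sqrt N\Big(\sqrt{R^2+\|x\|^2}-R\Big).$$
The map $\rho$ is smooth, nonexpansive and bounded by $2R$. It is the identity on the ball of radius $R$.

Mollify $\psi$ so that the resulting pieces $\tilde h_{k,s}$ and their gradients are uniformly within $\theta$ of $h_{k,s}$ and $\nabla h_{k,s}$. Take $\omega_{k,s}$ from Lemma 8, independently of $U$, and define
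$$H_{k,s}(x):=\tilde h_{k,s}(U^\top\rho(x))+\lambda(x)+\omega_{k,s}(x),\qquad F:=\min_{k,s}H_{k,s}.$$

For an increment $v$, the first-order remainders of $\rho$ and $\lambda/\sqrt N$ are at most an absolute constant times
$$\min\{\|v\|^2/R,\ \|v\|\}\le R^{1-p}\|v\|^p.$$
Since $\rho$ is nonexpansive, Lemma 10(a) and (d) give $H_{k,s}\in\mathcal M^p_{\Lambda'}$ with
$$\Lambda'=\Lambda+4\theta+O\big(\sqrt N\,R^{1-p}\big).$$
Furthermore,
$$F(0)-\inf F\le\tfrac12+(N-1)\beta+4\theta\le NA/2+4\theta.$$

*Step 2: one direction per round.* Let $\delta_0:=\xi^2/32$ and $z:=U^\top\rho(x)$. At an $i$-blind point, Lemma 10(b) and $4\theta<\xi^2/16$ show that all pieces with $k>i$ are strictly inactive. Hence $F=\min_{k\le i,\,s}H_{k,s}$ near that point. Conditionally on the perturbations, Lemma 7 applies. With probability tending to one as $d\to\infty$, all queries satisfy $|z_N|\le\delta_0$.

*Step 3: the active gradient is large.* Let $H_{k,s}$ be active at such a query. Then $h_{k,s}(z)\le\min_lQ_l(z)+4\theta$. If $k<N$, Lemma 10(c) gives $\|\nabla h_{k,s}(z)\|>\tau$. If $k=N$, the last coordinate gives $\|\nabla h_{k,s}(z)\|\ge1-\delta_0\ge\tau$.

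Suppose that $\|x\|\le R$. Then $z=U^\top x$ and $\nabla\lambda(x)=tx$ with $0\le t\le5\sqrt N/R$. By Lemma 10(d),
$$\|U\nabla h_{k,s}(z)+\nabla\lambda(x)\|^2\ge\tau^2-5N^{3/2}/R.$$
If instead $\|x\|>R$, then $\|\nabla\lambda(x)\|\ge5\sqrt{N/2}\ge2\sqrt N+1$. In both cases,
$$\|\nabla H_{k,s}(x)\|\ge\tau':=\sqrt{\tau^2-5N^{3/2}/R}-2\theta.$$

*Step 4: smoothing.* Fix $d$ and the algorithm. By Lemma 8, almost surely the active piece wins by a positive margin at each of the finitely many queries. Let $f:=S_\nu\big((H_{k,s})_{k,s}\big)$, which belongs to $\mathcal M^p_{\Lambda'}\cap\mathcal C^\infty$.

As $\nu\downarrow0$, the probability that all margins exceed $\nu$ tends to one. On that event, Lemma 6(c) shows that the runs on $f$ and on $F$ coincide. Thus, with probability arbitrarily close to one, every query satisfies $\|\nabla f\|\ge\tau'$. Averaging gives a fixed $f$ with this property. Its gap is at most $NA/2+4\theta+\nu$.

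*Step 5: scaling.* The maps $f\mapsto bf(\cdot/r)$ adjust the majorant constant and the gap bound to any prescribed $L$ and $\Delta$. They leave $\|\nabla f\|^q/(L^{q-1}\Delta)$ invariant. Letting $\theta,\nu\downarrow0$ and $R\to\infty$, we obtain
$$\frac{\mathcal E_N(\mathcal P_0)^q}{L^{q-1}\Delta}\ge\frac{2\tau^q}{NA\Lambda^{q-1}}.$$
This is the lower bound.

For $p=2$, the quantity defining $c_p$ equals $(1-\xi)/(1+\xi)^2$, so $c_2=1$. For fixed $\xi$, it converges to the same value as $p\uparrow2$. Since the upper bound forces $c_p\le1$, we conclude that $c_p\to1$. ∎

### 5.2 Rates under the Kurdyka-Łojasiewicz inequality

Let $p=2$, and allow $f\in\mathcal M_L^2$ to be nonsmooth. Write $f^*:=\inf f$ and assume $f(0)-f^*\le\Delta$. Consider the KL inequality
$$\phi'\big(f(x)-f^*\big)\operatorname{dist}\big(0,\partial f(x)\big)\ge1\qquad\text{whenever }0<f(x)-f^*\le\Delta,\tag{5.3}$$
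where $\phi'$ is positive and continuous on $(0,\Delta]$. Define
$$\Gamma(s):=s-\frac1{2L\,\phi'(s)^2},$$
and let $\Gamma^k$ denote its $k$th iterate.

**Theorem 12 (Exact KL rates).** Suppose that $\Gamma$ is positive and nondecreasing on $(0,\Delta]$.

- **(a)** For every $f$ as above, the iteration $x^{k+1}=x^k-\zeta^k/L$, with $\zeta^k\in\partial f(x^k)$ and $x^0=0$, satisfies $f(x^k)-f^*\le\Gamma^k(\Delta)$.
- **(b)** Given $N$, $B$ and $\eta>0$, there is a dimension in which every algorithm has a coercive semialgebraic instance $f$ as above with the following property. With probability at least $1-\eta$, for all $k<N$, every query $x$ of round $k+1$ satisfies $f(x)-f^*\ge\Gamma^k(\Delta)-\eta$.

The iterate $x^k$ in (a) is queried in round $k+1$, so the two bounds match.

*Proof.* Inequality (5.3) is equivalent to
$$f(x)-f^*-\frac{\|\zeta\|^2}{2L}\le\Gamma\big(f(x)-f^*\big),\qquad\forall\zeta\in\partial f(x).\tag{5.4}$$
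Together with (1.2) and the monotonicity of $\Gamma$, this proves (a).

For (b), rescale the variable so that $L=1$. By continuity, we can choose $\Delta=s_0>\dots>s_{N-1}>0$ with
$$\Gamma^k(\Delta)-\eta/2\le s_k<\Gamma(s_{k-1}),\qquad1\le k<N.$$
Put $r_k:=\sqrt{2(s_{k-1}-s_k)}$ for $k<N$. For small $\delta>0$, define
$$t_k:=\Delta+\sum_{j<k}\Big[\delta^2-\tfrac12(r_j+\delta)^2\Big],\qquad r_N:=\sqrt{2t_N},\qquad b_k:=t_k-\tfrac12r_k^2.$$
Then $b_N=0$. As $\delta\downarrow0$, we have $t_k\to s_{k-1}$ for all $k$, and $b_k\to s_k$ for $k<N$. Fix $\delta$ so small that
$$0<b_k\le\Gamma(t_k-r_k\delta)\quad(k<N),\qquad t_k-r_k\delta\ge s_{k-1}-\eta/2\quad(k\le N).\tag{5.5}$$

Take a uniformly random orthonormal tuple in $\mathbb R^{N+d}$, write $z_j:=\langle u_j,x\rangle$, and let
$$\ell_k(x):=\sum_{j<k}\big[(r_j+\delta)|z_j|-\delta^2\big]+r_k|z_k|,\qquad1\le k\le N.$$
Let $K-1$ be a common Lipschitz constant of these functions, independent of $d$. Define
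$$\ell_0(x):=K\|x\|-K^2,\qquad f(x):=\Delta+\tfrac12\|x\|^2-\max_{0\le k\le N}\ell_k(x).$$
This function is coercive and semialgebraic. It belongs to $\mathcal M_1^2$ because the maximum is convex.

Where $\ell_0$ is active, $f>\Delta$. For $k\ge1$, the function $\Delta+\frac12\|x\|^2-\ell_k$ is a minimum of finitely many quadratics of the form $\frac12\|x-y\|^2+b_k$. Hence $f^*=0$ and $f(0)=\Delta$. Next,
$$\ell_{k+1}-\ell_k=r_{k+1}|z_{k+1}|+\delta(|z_k|-\delta),\qquad1\le k<N.\tag{5.6}$$
An active index $k$ with $1\le k<N$ must therefore satisfy $|z_k|\le\delta$. Completing squares shows that, for $1\le k\le N$,
$$f(x)\ge t_k-r_k\delta\qquad\text{if $\ell_k$ is active and }|z_k|\le\delta.\tag{5.7}$$

We now verify (5.4). If $0<f(x)\le\Delta$, each $\zeta\in\partial f(x)$ is the gradient of an active quadratic. Thus $f(x)-\frac12\|\zeta\|^2=b_k$ for some active $k\ge1$. For $k=N$ this value is zero. For $k<N$, (5.5) and (5.7) give $b_k\le\Gamma(f(x))$.

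Finally, choose $\delta_0\le\delta$ such that (5.6) is negative whenever $|z_k|,|z_{k+1}|\le\delta_0$. Only $\ell_0$ is active when $\|x\|>K^2$. Let $\rho(x):=x$ for $\|x\|\le K^2$ and $\rho(x):=0$ otherwise. Near an $i$-blind point, only $\ell_0,\dots,\ell_i$ can be active, so Lemma 7 applies. At such a point, either $f>\Delta$, or (5.7) applies with some $k\le i$. In both cases
$$f(x)\ge s_{i-1}-\eta/2\ge\Gamma^{i-1}(\Delta)-\eta.$$
Taking $d$ large and averaging over the instance completes the proof. ∎

**Remark 13.**

- **(a)** Under $\operatorname{dist}(0,\partial f)^2\ge2\mu(f-f^*)$ with $0<\mu<L$, we have $\Gamma(s)=(1-\mu/L)s$. Polyak's bound $(1-\mu/L)^k\Delta$ [14] is therefore exactly optimal on $\mathcal M_L^2$. KL exponents in $(1/2,1)$ are covered when $\Delta$ is small enough.
- **(b)** The instance is $\frac L2\|\cdot\|^2$ minus a convex function, and the gradient step is the DCA step for this decomposition. Hence DCA is exactly optimal on this class, also in comparison with its boosted versions [3].

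## 6 Boosted HiFBA for $p<2$

For $p=2$, the worst case consists of almost orthogonal steps. For $p<2$, a long run of such steps is impossible. After $m$ orthogonal unit steps, the iterate is only at distance $\sqrt m$ from its starting point. If its gradient is orthogonal to these steps, (1.2) limits the total decrease to order $m^{p/2}$, whereas HiFBA gains order $m$.

Some descent direction must therefore correlate with the earlier displacement. The next method guesses when this happens and extrapolates at no additional oracle cost.

Let $g=0$, $p\in(1,2)$ and $\gamma=1/L$. Fix an integer $m\ge1$ and a number $\vartheta$ such that
$$\frac mq>1+\frac{(8m)^{p/2}}p,\qquad\vartheta=\min\Big\{\frac1{32m^3},\ \big(2(8m)^{p/2}\big)^{1-q}\Big\}.\tag{6.1}$$

**Algorithm 1 (Randomly boosted HiFBA).** Given $\varepsilon>0$, set $r:=(\varepsilon/L)^{q-1}$ and $y^0:=0$. Repeat the following *epoch*.

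1. Draw $J$ uniformly from $\{1,\dots,m\}$.
2. For $j=0,\dots,J-1$, query $\nabla f(y^j)$. Stop if its norm is at most $\varepsilon$. Otherwise set $y^{j+1}:=T(y^j)$.
3. If $\|y^J-y^0\|^2\le8mr^2$, set $y^+:=y^J+\vartheta(y^J-y^0)$. Otherwise set $y^+:=y^J$.
4. Start the next epoch from $y^0:=y^+$.

**Theorem 15 (Boosting strictly improves the worst case).** Let $p\in(1,2)$.

- **(a)** For HiFBA with $\gamma=1/L$, the bound (2.1) is sharp on $\mathcal P_0$ for every $N$.
- **(b)** There is $\kappa_p>0$ such that Algorithm 1, run with
$$\varepsilon^q=(1-\kappa_p)\frac{qL^{q-1}\Delta}N,$$
stops within $N$ gradient queries with probability tending to one as $N\to\infty$, uniformly on $\mathcal P_0$.

Together with Theorem 11, this shows that HiFBA is exactly optimal on $\mathcal P_0$ for all $N$ if and only if $p=2$.

*Proof.* **(a)** We use a univariate staircase in the spirit of [6]. Let $L=1$ and $w(t):=-t+t_+^p/p$, so that $\min w=-1/q$. For $0<\nu<\theta<1/(2p)$, define
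$$h_k(t):=w(t-k)-k(1/q+\theta),\qquad f:=S_\nu(h_0,\dots,h_{N-1}).$$
At the integer $j\in\{0,\dots,N-1\}$, the piece $h_j$ lies below all the others by at least $\theta$. Hence $f'(j)=-1$, and HiFBA queries $0,1,\dots,N-1$. The gap is at most $N(1/q+\theta)+\nu$. Letting $\theta\downarrow0$ and rescaling proves (a).

**(b)** Rescale so that $L=\varepsilon=1$, and define $\kappa_p$ by $(1-\kappa_p)^{-1}=1+q\vartheta/(16m^2)$. Then
$$\Delta=\frac Nq+\frac{N\vartheta}{16m^2}.\tag{6.2}$$

Fix the starting point $y^0$ of an epoch. Let $y^1,\dots,y^m$ be the plain HiFBA iterates from $y^0$, whether or not the algorithm computes them. With $G_j:=\nabla f(y^j)$, we have $y^{j+1}=y^j-\|G_j\|^{q-2}G_j$.

*Step 1: a boost costs little.* Concavity of $t\mapsto t^{p/2}$ gives
$$\tfrac1p\|s+v\|^p\le\tfrac1p\|s\|^p+\|s\|^{p-2}\langle s,v\rangle+\tfrac12\|s\|^{p-2}\|v\|^2,\qquad s\ne0.$$
In a completed epoch, take $s=y^J-y^{J-1}$ and $v=y^+-y^J$. Then $\|s\|\ge1$, $\|s\|^{p-2}s=-G_{J-1}$, and $\|v\|^2\le8m\vartheta^2$. The terms linear in $v$ cancel in the majorant at $y^{J-1}$, so
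$$f(y^+)\le f(y^0)-\frac1q\sum_{j<J}\|G_j\|^q+4m\vartheta^2\le f(y^0)-\frac Jq+4m\vartheta^2.\tag{6.3}$$

*Step 2: some choice of $J$ gains.* Call an epoch *good* if the algorithm stops in it, or if $f(y^+)$ is below the last expression in (6.3) by at least $\vartheta/2$. We show that at least one value of $J$ makes the epoch good.

If some $j<m$ has $\|G_j\|\le1$ or $\|G_j\|^q>2$, then $J=m$ works, because $1/q\ge\vartheta/2$. Otherwise put $c_j:=\langle G_j,y^0-y^j\rangle$. Whenever $j<m$ and $c_j\le1$,
$$\|y^{j+1}-y^0\|^2-\|y^j-y^0\|^2=2\|G_j\|^{q-2}c_j+\|G_j\|^{2q-2}\le8.$$
If $c_j\le1$ held for all $j\le m$, the majorant at $y^m$, evaluated at $y^0$, would give
$$\frac mq\le f(y^0)-f(y^m)\le1+\frac{(8m)^{p/2}}p.$$
This contradicts (6.1). Let $J\ge1$ be the first index with $c_J>1$. Then $\|y^J-y^0\|^2\le8m$, so the boost is applied. The majorant at $y^J$ and (6.1) yield
$$f(y^+)\le f(y^J)-\vartheta+\frac{\vartheta^p(8m)^{p/2}}p\le f(y^0)-\frac Jq-\frac\vartheta2.$$
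Thus this choice of $J$ makes the epoch good.

*Step 3: summation.* Each epoch is good with conditional probability at least $1/m$. Declare all epochs after stopping to be good, and let $K:=\lfloor N/m\rfloor$. By binomial domination and the Chernoff bound, at least $K/(2m)$ of the first $K$ epochs are good, with probability at least $1-e^{-K/(8m)}$.

Suppose that this happens and that the algorithm does not stop within $N$ queries. It then completes between $K$ and $N$ epochs, which together use at least $N-m$ queries. Summing the decreases and using $4m\vartheta^2\le\vartheta/(8m^2)$, we obtain
$$\Delta\ge\frac{N-m}q-4m\vartheta^2N+\frac{\vartheta K}{4m}\ge\frac Nq+\frac{N\vartheta}{8m^2}-\frac mq-1.$$
For large $N$, this contradicts (6.2). ∎

## 7 Conclusion

When a high-order majorant is all that is known about $f$, minimizing that majorant is an exactly optimal method for the general composite problem. The same holds for convex regularizers when $p\ge2$, and for unregularized problems when $p=2$. For unregularized problems with $p<2$, the majorant forces correlations between steps, and randomized boosting turns them into a strict but bounded gain.

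Several cases remain open. We have not determined the exact constant for $g=0$ or for convex $g$ when $p<2$. The gain $\kappa_p$ proved here is very small, and we do not know whether a deterministic method with one query per round can obtain a gain. The KL instances of Theorem 12 are nonsmooth. Finally, our exact bounds use the one-sided nature of (1.2). On the smaller class with Lipschitz gradients, better constants are attainable [1], and our results do not determine the optimal one.

## A Omitted proofs

*Proof of Lemma 8.* Enumerate the open balls with rational centers and radii as $O_1,O_2,\dots$. Choose $\mathcal C^\infty$ functions $\chi_i\ge0$ that are positive exactly on $O_i$. Scale them so that all derivatives of $\chi_i$ of orders $0,\dots,i+1$ have norm at most $2^{-i}\theta$. Set
$$\omega_k:=\sum_it_{k,i}\chi_i,$$
where the $t_{k,i}$ are independent and uniform on $[0,1]$. Each $\omega_k$ is smooth, and its value, gradient and Hessian are bounded by $\theta$. Its first-order remainder is at most
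$$\min\{\theta\|v\|^2/2,\ 2\theta\|v\|\}\le2\theta\|v\|^p,$$
so $\omega_k\in\mathcal M^p_{4\theta}$.

List the queries in order, round by round. Suppose that the first tie occurs at query number $l$, between indices $k\ne k'$. This point differs from all earlier queries. Hence it lies in some $O_i$ whose closure contains no earlier query. Denote this event by $E(l,k,k',i)$.

Fix the seed and all coefficients except $t_{k,i}$, and suppose that the event occurs for one value of $t_{k,i}$. Changing this value does not alter the function near the first $l-1$ queries. By locality, the first $l$ query points stay the same. Since $\chi_i$ is positive at the last of them, the tie between $k$ and $k'$ disappears.

Thus the event occurs for at most one value of $t_{k,i}$, and it has probability zero by Fubini's theorem. A countable union of these events covers all ties. ∎

*Proof of Lemma 10(a).* The derivative of $\psi$, or of any mollification of it, is $1$-Lipschitz and takes values in $[-1,0]$. The first-order remainder for an increment $t$ is therefore at most
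$$H(t):=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|>1.\end{cases}$$
Hence the remainder of $h_{k,s}$ for an increment $v$ is at most $A\Sigma$, where
$$\Sigma:=H(v_k)+\sum_{j<k}H(v_j/a_{k-1-j}).$$
If $\|v\|\le1$, then $\Sigma\le\|v\|^2/2\le\|v\|^p/2$, which suffices.

Let $\|v\|>1$, and put $W:=\|v\|^p$ and $u:=W^{2\alpha}=\|v\|^{2-p}$. For $0<b\le1$, direct maximization gives $H(t)\le bt^2/2+(1/b-1)/2$. Take $b=a^2/u$ when $a^2\le u$, and use $H(t)\le t^2/2$ otherwise. For every $a>0$, this yields
$$H(t/a)\le\frac{t^2}{2u}+\frac12\Big(\frac u{a^2}-1\Big)_+.$$
Since $a_l$ is nondecreasing,
$$\sum_{l\ge0}\Big(\frac u{a_l^2}-1\Big)_+\le u-1+l_0\int_0^W\big((W/s)^{2\alpha}-1\big)\,\mathrm ds=u-1+\frac{2\alpha l_0W}{1-2\alpha}.$$
Concavity gives $u-1\le2\alpha W$. Using $\|v\|^2/u=W$ and $l_0\ge1$, we conclude that
$$\Sigma\le W\Big(\frac12+2\alpha+\frac{\alpha l_0}{1-2\alpha}\Big)\le W\Big(\frac12+\frac{3\alpha l_0}{1-2\alpha}\Big).$$
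Therefore $A\Sigma\le\Lambda\|v\|^p/p$. ∎
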